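\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbf R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}

\title{Computing Sensitivity Bounds on Disparate Impact\\
with Many Groups and Arbitrary Risk Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Analysts who measure disparate impact by adjusting for risk need to know how far their conclusions could move if risk has been mismeasured. Jung, Corbett-Davies, Gaebler, Shroff, and Goel cast this question as a non-convex optimization problem and gave an approximation algorithm for it. Their guarantee has two limitations. First, the running time is exponential in the number of groups. Second, the intervals constraining individual risks must be ``sortable.'' Here we remove both. With $n$ individuals, $m$ groups, and step size $\gamma$, we reduce the running time from $O((n\log n+m\gamma^{-2})\gamma^{-m})$ to $O(n\log n+m\gamma^{-3}\log(1/\gamma))$, and we handle arbitrary intervals in time $O(n\log n+m\gamma^{-5})$. The error bound falls from $O(m\gamma/V^2)$ to $O(\gamma/V^{3/2})$, where $V$ is the least feasible within-group variance of risk. We also give a fully polynomial approximation scheme whose relative error does not involve $V$. Finally, we show that time polynomial in the number of digits of accuracy is achievable when $m$ is fixed and the intervals are sortable, and that neither condition alone suffices unless $\mathrm P=\mathrm{NP}$.
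\end{abstract}

\section{Introduction}

When one group is searched, detained, or denied credit more often than another, a natural question is whether differences in risk account for the gap. Risk-adjusted regression, introduced by \citet{jung}, addresses this question by regressing decisions on group membership and a single covariate, each individual's risk. In a study of police frisks, for example, risk is the probability that a stopped person carries a weapon.

True risks are not observed, so the regression must be run on estimates. \citet{jung} therefore ask for the largest and smallest disparities compatible with a given average error in those estimates. Their main theorem shows that these bounds can be approximated in polynomial time for a fixed number of groups. To our knowledge, it is the best guarantee available for the problem.

That guarantee has two limitations. The first is that the algorithm searches a grid with one dimension for each group. Three groups are manageable, but an analysis that crosses race with gender and age may have dozens. The second is that the lower bounds, upper bounds, and estimates of individual risks must share a common order. This condition fails whenever one person's interval lies strictly inside another's, as can happen when some records are more complete than others.

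Here we give an algorithm with neither limitation. It rests on the observation that the groups interact through only three numbers: the total error budget, the slope-dependent adjustment to the raw disparity, and the gap in average risk between the two groups being compared. The algorithm has three steps. First, we summarize each group by small tables. Second, we merge these tables by dynamic programming, at a cost linear in the number of groups. Third, we search over the two groups being compared, after discarding most of their table entries. The resulting bounds on running time and error improve on the earlier ones for every number of groups, including two.

We then ask how much accuracy is attainable. Any prescribed relative error can be reached in fully polynomial time. The exact problem is NP-hard, however, even if individual risks are only required to lie between zero and one.

\section{Risk-Adjusted Regression with Uncertain Risks}
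\label{sec:setup}

We adopt the setting of \citet{jung}. Individual $i\in\{1,\ldots,n\}$ belongs to a group $C_i\in\{1,\ldots,m\}$, receives a decision $A_i\in\{0,1\}$, and has an unknown risk $R_i$. The analyst holds an estimate $\hat R_i$ and bounds $0\le\ell_i\le\hat R_i\le u_i\le1$.\footnote{An estimate outside $[\ell_i,u_i]$ can be moved to the nearer endpoint, with the distance deducted from the error budget. This changes neither the feasible set nor sortability.} Group $j$ has $n_j$ members. It splits into an \emph{observed} stratum $\cS_{j,1}$, where $A_i=1$, and an \emph{unobserved} stratum $\cS_{j,0}$, where $A_i=0$. We take all strata to be nonempty, and write $n_{j,1}=|\cS_{j,1}|$ and $\sigma_j=n_{j,1}/n_j$. Outcomes are recorded on the observed stratum, so its average risk $\rho_j$ is treated as known.

Let $\hat\beta_1,\ldots,\hat\beta_m,\hat\beta_R$ be the least squares coefficients of $A_i$ on the group indicators and $R_i$. Given a tolerance $\epsilon$, \textbf{the base problem} is
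\begin{equation}
\label{eq:base}
\begin{array}{rll}
\mathop{\mathrm{Maximize}}\limits_{\R\in\mathbb R^n} & \hat\beta_2-\hat\beta_1\\[3pt]
\text{s.t.} & \sum_{i=1}^n|R_i-\hat R_i|\le n\epsilon,\\[3pt]
& \sum_{i\in\cS_{j,1}}R_i=n_{j,1}\rho_j, & (j=1,\ldots,m)\\[3pt]
& \ell_i\le R_i\le u_i. & (i=1,\ldots,n)
\end{array}
\end{equation}
Lower bounds and other contrasts are obtained by relabeling the groups. We write $\cP$ for the feasible set and $\delta^*$ for the optimum.

Let $\mu_j$ be the average of $\R$ over group $j$, and define
\[
a(\R)=\frac1n\sum_{i=1}^n(\sigma_{C_i}-A_i)R_i,\qquad
b(\R)=\mu_2-\mu_1,\qquad
Q(\R)=\frac1n\sum_{i=1}^n(R_i-\mu_{C_i})^2.
\]
We assume that $\cP$ is nonempty and that $V=\min_{\cP}Q$ is positive, so that the regression is always defined. As \citet{jung} show,
\begin{equation}
\label{eq:ratio}
\hat\beta_2-\hat\beta_1=\sigma_2-\sigma_1+\phi(\R),\qquad \phi=\frac{ab}{Q}.
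\end{equation}
Thus $\phi$ is the adjustment that risk makes to the raw disparity $\sigma_2-\sigma_1$. We set $\theta^*=\max_{\cP}\phi$.

\begin{definition}[Sortability]
The constraints are \emph{sortable} on a set of individuals if some ordering of that set makes $\ell_i$, $\hat R_i$, and $u_i$ all non-decreasing.
\end{definition}

Theorem~4.2 of \citet{jung} assumes sortability on the whole sample. For step sizes $\eta$ and $\gamma$, it gives
\begin{equation}
\label{eq:old}
\text{time }\ O\bigl((n\log n+m/\gamma^2)\,\eta^{-m}\bigr)
\qquad\text{and error }\ O\bigl(m(\eta+\gamma)/V^2\bigr).
\end{equation}

\section{Sensitivity Analysis with Many Groups}
\label{sec:sens}

The factor $\eta^{-m}$ in Eq.~\eqref{eq:old} comes from enumerating the average risk of every unobserved stratum. We outline how to avoid this enumeration and leave the details to Appendix~\ref{app:sens}.

Following \citet{dinkelbach}, we first replace the ratio by a difference. For a trial value $\theta$, \textbf{the penalized problem} is to compute
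\[
\Phi(\theta)=\max_{\R\in\cP}\ \bigl[a(\R)b(\R)-\theta Q(\R)\bigr].
\]
The sign of $\Phi(\theta)$ reveals whether $\theta\le\theta^*$, so $\theta^*$ can be located by bisection. On $\cP$ we have
\begin{equation}
\label{eq:separate}
n(ab-\theta Q)=\sum_{j=1}^m\Bigl[b\,n_{j,1}(\mu_j-\rho_j)+\theta n_j\mu_j^2-\theta\sum_{i:\,C_i=j}R_i^2\Bigr].
\end{equation}
Once $b$ is known, each term involves only one group. Moreover, $b$ is determined by the two \emph{focal} strata $\cS_{1,0}$ and $\cS_{2,0}$. The other $2m-2$ strata, which we call the \emph{background}, can therefore be summarized by one function of two variables: their best total contribution, given $b$ and their share of the budget.

To compute this function, we first tabulate the extreme values of $\sum R_i^2$ within each stratum, given its total risk and budget. Minima, and maxima under sortability, are attained by the normal forms of \citet{jung}. For maxima without sortability we use a linear relaxation on large strata and dynamic programming on small ones. We then merge the background tables in pairs. Later merges use finer grids, which keeps the accumulated error independent of $m$.

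Each focal stratum has $O(\gamma^{-2})$ table entries, so trying all pairs would take time $O(\gamma^{-4})$. Among entries with the same budget, however, the rest of the problem acts only through a linear function of the group mean. It follows that $O(\gamma^{-1/2})$ entries per budget are enough, which leaves $O(\gamma^{-3})$ pairs. Algorithm~\ref{algo:main} collects these steps.

\begin{algorithm}[t]
\textbf{Input:} An instance of the base problem and a step size $0<\gamma\le1/2$.\\
\textbf{Output:} An approximation $\delta^\dagger$ to $\delta^*$.
\begin{algorithmic}[1]
\STATE Set $N\gets\lceil1/\gamma\rceil$ and tabulate each stratum (Lemmas~\ref{lem:min}--\ref{lem:general})
\STATE Pick any $\R^0\in\cP$ and set $\theta^\dagger\gets\phi(\R^0)$, $\theta_-\gets-N$, $\theta_+\gets N$
\WHILE{$\theta_+-\theta_->1/N$}
\STATE Set $\theta\gets(\theta_-+\theta_+)/2$
\STATE Merge the background strata (Lemma~\ref{lem:merge}) and prune the focal strata (Lemma~\ref{lem:prune})
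\STATE Compute $\tilde\Phi(\theta)$ from Eq.~\eqref{eq:phitilde}
\STATE If $\tilde\Phi(\theta)\ge0$, set $\theta_-\gets\theta$ and $\theta^\dagger\gets\max(\theta^\dagger,\theta)$; otherwise set $\theta_+\gets\theta$
\ENDWHILE
\RETURN $\delta^\dagger=\sigma_2-\sigma_1+\theta^\dagger$
\end{algorithmic}
\caption{(Sensitivity analysis with many groups)}
\label{algo:main}
\end{algorithm}

Our main result is the following. Its running times count arithmetic operations, comparisons, and roundings, and the implied constants are absolute.

\begin{theorem}
\label{thm:main}
For arbitrary bounds $\ell_i$ and $u_i$, Algorithm~\ref{algo:main} runs in time $O(n\log n+m\gamma^{-5})$. If the constraints are sortable on each stratum, it runs in time
\[
O\bigl(n\log n+m\gamma^{-3}\log(1/\gamma)\bigr).
\]
In both cases,
\[
0\le\delta^*-\delta^\dagger\le\frac{108\,\gamma}{V^{3/2}}.
\]
If $\gamma\le V/72$, then also $\delta^*-\delta^\dagger\le108\,\gamma\,(2+|\delta^*|)/V$.
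\end{theorem}

Since $V\le1/4$, this error bound is of smaller order than the one in Eq.~\eqref{eq:old}. It becomes $O(\gamma/V)$ when $|\delta^*|\le1$, the range in which a bound on a difference of probabilities is informative. To guarantee error $\kappa$, Eq.~\eqref{eq:old} calls for time of order at least $(m/(\kappa V^2))^{m+2}$. Under the same hypothesis we need $n\log n+m/(\kappa V^{3/2})^3$, up to a logarithm. Even for three groups and $\eta=\gamma$, the time falls from $\gamma^{-3}n\log n+\gamma^{-5}$ to $n\log n+\gamma^{-3}\log(1/\gamma)$. The earlier algorithm reports all $m-1$ contrasts with a reference group at once. Our tables can be reused across contrasts, so doing the same multiplies only the $\gamma^{-3}$ term by $m$.

Our approach draws on several established ideas. Rounding for dynamic programming goes back to \citet{ibarra}, and pairwise merging of rounded value functions appears in the knapsack algorithms of \citet{chan}. The accuracy of the linear relaxation is an instance of the Shapley--Folkman phenomenon \citep{aubin}, and the pruning step is a planar version of the approximation of convex bodies by \citet{dudley}. General results on non-convex optimization do not, however, yield Theorem~\ref{thm:main} directly. The quadratic programming scheme of \citet{vavasis} is exponential in the number of non-convex directions, apart from a knapsack special case, and the scheme of \citet{goyal} requires an objective of constant rank. Here $Q$ has rank $n-m$. In related statistical work, \citet{meza} bounds a regression slope when the regressor is mismeasured, under a budget on squared error.

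\section{The Cost of High Accuracy}
\label{sec:accuracy}

Two questions remain. One is whether accuracy must deteriorate as $V$ shrinks. The other is whether the running time must be polynomial in $1/\gamma$, as opposed to $\log(1/\gamma)$. In this section the input is rational and time is measured in bit operations. The proofs are in Appendices~\ref{app:relative} and~\ref{app:hard}.

\begin{theorem}
\label{thm:relative}
For arbitrary bounds, any number of groups, and $0<\gamma\le1$, one can find $\R\in\cP$ with
\[
\theta^*-\phi(\R)\le\gamma\,|\theta^*|
\]
in time polynomial in the input length and $1/\gamma$. The time can be made polynomial in the input length and $\log(1/\gamma)$ if either (i) $\theta^*\ge0$, or (ii) $m$ is fixed and the constraints are sortable on each stratum.
\end{theorem}

Exchanging groups 1 and 2 reverses the sign of $\phi$, so case (i) always covers at least one end of the sensitivity interval. It covers both ends when the interval contains the raw disparity. Otherwise the difficult end is the one nearer the raw disparity, and for that end neither hypothesis in (ii) can be dropped.

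\begin{theorem}
\label{thm:hard}
Deciding whether $\delta^*$ is at least a given rational number is NP-hard in each of the following cases:
\begin{enumerate}
\item[(a)] $m=2$, with arbitrary bounds;
\item[(b)] $\ell_i=0$ and $u_i=1$ for all $i$, with $m$ part of the input.
\end{enumerate}
Unless $\mathrm P=\mathrm{NP}$, in neither case can the guarantee of Theorem~\ref{thm:relative} be met in time polynomial in the input length and $\log(1/\gamma)$.
\end{theorem}

Part (a) adapts the proof by \citet{ferson} that maximizing the variance of interval data is NP-hard. Part (b) needs a different construction, since all the intervals coincide and the difficulty lies entirely in dividing the budget among groups. \citet{cerny} found a similar division into easy and hard cases for the $t$-ratio of interval data.

\section{Discussion}

We have shown that sensitivity bounds for risk-adjusted regression can be approximated at a cost linear in the number of groups and nearly linear in the sample size, whatever intervals are placed on individual risks. Analysts may thus study finely defined groups and tailor each interval to the quality of the underlying record.

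Our results have some limitations. First, they are worst-case guarantees, and we have not compared implementations on data. Second, we do not know whether the exponents $3$ and $5$ in Theorem~\ref{thm:main} are optimal, and the polynomial in Theorem~\ref{thm:relative} has high degree. Third, Algorithm~\ref{algo:main} approaches $\delta^*$ from below. An analyst who wants a conservative bound can use Lemma~\ref{lem:penalized}: any $\theta$ with $\tilde\Phi(\theta)<-36(1+|\theta|)/N$ certifies that $\delta^*<\sigma_2-\sigma_1+\theta$. Finally, Eq.~\eqref{eq:separate} depends on a linear model with a common slope. Whether comparable guarantees hold for logistic models remains open.

\appendix

\section{Sensitivity Analysis}
\label{app:sens}

We prove Theorem~\ref{thm:main} in four parts. We split the objective across strata, optimize within a stratum, combine the strata, and bound the error of the bisection. Throughout,
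\[
N=\lceil1/\gamma\rceil,\qquad K=1+|\theta|,\qquad \cZ=\{-1,-1+1/N,\ldots,1\}.
\]

\subsection{Separating the objective}

\begin{lemma}
\label{lem:basic}
Eqs.~\eqref{eq:ratio} and~\eqref{eq:separate} hold on $\cP$, and $|\phi|\le1/(2\sqrt V)$ there. Moreover, $\Phi(\theta)\ge0$ if and only if $\theta\le\theta^*$, in which case $\Phi(\theta)\ge(\theta^*-\theta)V$.
\end{lemma}

\begin{proof}
The normal equations give $\hat\beta_j=\sigma_j-\hat\beta_R\mu_j$ and $\hat\beta_R=-a/Q$, whence Eq.~\eqref{eq:ratio}. Eq.~\eqref{eq:separate} follows from $na=\sum_jn_{j,1}(\mu_j-\rho_j)$ and $nQ=\sum_iR_i^2-\sum_jn_j\mu_j^2$. The numbers $\sigma_{C_i}-A_i$ sum to zero in each group and have mean square at most $1/4$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:cs}
|a|\le\tfrac12\sqrt Q\quad\text{on all of }\mathbb R^n.
\end{equation}
Since $|b|\le1$ on $\cP$, the bound on $\phi$ follows. The remaining claims follow from $ab-\theta Q=(\phi-\theta)Q$.
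\end{proof}

For $z\in[-1,1]$, define the \emph{score} of a stratum $S$ by
\[
g_S(\R;z)=
\begin{cases}
-\theta\sum_{i\in S}R_i^2, & S=\cS_{j,1},\\[2pt]
z\,n_{j,1}(\mu_j-\rho_j)+\theta n_j\mu_j^2-\theta\sum_{i\in S}R_i^2, & S=\cS_{j,0}.
\end{cases}
\]
Here $\mu_j$ is read as $(n_{j,1}\rho_j+\sum_{i\in\cS_{j,0}}R_i)/n_j$, so that $g_S$ depends only on the coordinates in $S$. On $\cP$ we have $n(ab-\theta Q)=\sum_Sg_S(\R;b(\R))$. Differentiating gives two facts for $\R\in[0,1]^n$:
\begin{enumerate}
\item[(L1)] Each score is $2K$-Lipschitz in $\R$ with respect to the $L_1$ norm.
\item[(L2)] The sum of the scores of any set of strata is $n$-Lipschitz in $z$.
\end{enumerate}

\subsection{Optimizing within a stratum}

Fix a stratum and index its members by $1,\ldots,k$. All vectors in this subsection lie in the box $\prod_i[\ell_i,u_i]$. The \emph{shift} of a vector is $\sum_i(R_i-\hat R_i)$, and its \emph{cost} is $\sum_i|R_i-\hat R_i|$. Let $X(t,e)$ be the set of vectors with shift $t$ and cost at most $e$, and put
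\[
L_r=\sum_{i\le r}(\hat R_i-\ell_i),\qquad U_r=\sum_{i>r}(u_i-\hat R_i),\qquad p=\frac{e+t}2,\qquad q=\frac{e-t}2.
\]
The set $X(t,e)$ is nonempty exactly when $|t|\le e$ and $-L_k\le t\le U_0$. We then call $(t,e)$ \emph{admissible}, and write $F^-(t,e)$ and $F^+(t,e)$ for the minimum and maximum of $\sum_iR_i^2$ on $X(t,e)$. The upward deviations of a vector in $X(t,e)$ total at most $p$, and its downward deviations total at most $q$.

\begin{lemma}
\label{lem:repair}
Suppose $\R\in X(t,e)$ and $(t',e')$ is admissible. Then some $\R'\in X(t',e')$ satisfies $\|\R-\R'\|_1\le2|t-t'|+(e-e')_+$.
\end{lemma}

\begin{proof}
Move coordinates in a common direction, within the box, until the shift is $t'$. This covers distance $|t-t'|$ and leaves the cost at most $e+|t-t'|$. If the cost exceeds $e'$, shrink the upward and downward deviations by equal total amounts. Doing so preserves the shift and lowers the cost by exactly the distance moved. It can continue until the cost is $|t'|\le e'$, so the cost reaches $e'$ within a further distance $|t-t'|+(e-e')_+$.
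\end{proof}

The optimizers in the next two lemmas are the minimization and maximization normal forms of \citet{jung}. We include short proofs, which also give the query times we need.

\begin{lemma}
\label{lem:min}
After $O(k\log(2k))$ preprocessing, $F^-$ can be evaluated at any admissible pair in time $O(\log(2k))$.
\end{lemma}

\begin{proof}
For $c\in[0,1]$, let $I(c)=\sum_i(\min(c,u_i)-\hat R_i)_+$ and $D(c)=\sum_i(\hat R_i-\max(c,\ell_i))_+$. These functions are continuous, $I$ rises from $0$ to $U_0$, and $D$ falls from $L_k$ to $0$. Choose $c$ with $I(c)-D(c)=t$. If $I(c)\le p$, set $c_1=c_2=c$. Otherwise $D(c)>q$ as well, and we choose $c_1<c<c_2$ with $I(c_1)=p$ and $D(c_2)=q$.

Obtain $R_i$ by projecting $\hat R_i$ onto $[c_1,c_2]$ and then onto $[\ell_i,u_i]$. Then $\R\in X(t,e)$, with cost exactly $e$ if $c_1<c_2$. Each $R_i$ minimizes the convex function
\[
r^2-(c_1+c_2)r+(c_2-c_1)|r-\hat R_i|
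\]
over $r\in[\ell_i,u_i]$. Summing over $i$ shows that $\R$ attains $F^-(t,e)$.

The functions $I$ and $D$ are piecewise linear, and $\sum_iR_i^2$ is a piecewise quadratic function of $c_1$ plus one of $c_2$. All breakpoints are among the $\ell_i$, $\hat R_i$, and $u_i$. Sorting, prefix sums, and binary search give the stated times.
\end{proof}

\begin{lemma}
\label{lem:max}
Suppose the constraints are sortable on the stratum, and index it in sorted order. Then $F^+(t,e)$ is attained by a vector for which there are $0\le i_0\le i_1\le k+1$ with $R_i=\ell_i$ for $i<i_0$, $R_i=\hat R_i$ for $i_0<i<i_1$, and $R_i=u_i$ for $i>i_1$. The time bounds of Lemma~\ref{lem:min} hold for $F^+$.
\end{lemma}

\begin{proof}
For $r=0,\ldots,k$, let $T^*_r=\min(t+L_r,\,p,\,U_r)$, so that $T^*_0=t$ and $T^*_k=0$. Define $R^*_i=\hat R_i+T^*_{i-1}-T^*_i$. The three sequences in the minimum have decrements $\ell_i-\hat R_i$, $0$, and $u_i-\hat R_i$. The decrements of their minimum lie between these extremes, so $\R^*$ is in the box. The minimum follows the first, second, and third sequences on consecutive, possibly empty, ranges of $r$, which gives the stated form. Since $T^*$ first rises and then falls, the cost of $\R^*$ is $2\max_rT^*_r-t\le e$. Hence $\R^*\in X(t,e)$.

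Now take any $\R\in X(t,e)$. Sorting its coordinates keeps it in the box and does not raise its cost, so we may assume it is non-decreasing. Its tail sums $T_r=\sum_{i>r}(R_i-\hat R_i)$ are bounded by each of $t+L_r$, $p$, and $U_r$, and so $T_r\le T^*_r$. By convexity and summation by parts,
\[
\sum_i(R_i^*)^2-\sum_iR_i^2\ \ge\ 2\sum_iR_i(R^*_i-R_i)=2\sum_{r=1}^{k-1}(R_{r+1}-R_r)(T^*_r-T_r)\ \ge\ 0.
\]
Binary search finds $i_0$ and $i_1$, and prefix sums give the value.
\end{proof}

Without sortability, we approximate $F^+$ from below.

\begin{lemma}
\label{lem:general}
Let $h=k/N$. For arbitrary bounds and any $O(N^2)$ admissible pairs, one can compute values $\tilde F^+$ with $F^+-18h\le\tilde F^+\le F^+$ in total time $O(k+N^5)$.
\end{lemma}

\begin{proof}
It suffices to compute $G$ with $F^+-4h\le G\le F^++14h$ and to set $\tilde F^+=G-14h$. No vector has cost above $k$, so we may assume $e\le k$.

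\paragraph*{Small strata ($k\le N$)}
A maximizer has at most one coordinate with $\hat R_i<R_i<u_i$. Indeed, moving two such coordinates slightly apart preserves shift and cost and raises the sum of squares. Likewise, it has at most one coordinate with $\ell_i<R_i<\hat R_i$.

Call a vector a \emph{candidate} if each $R_i$ is $\ell_i$, $\hat R_i$, $u_i$, or a multiple of $h$. This allows $O(N/k)$ values per coordinate. Let $v_i$ be $N(R_i-\hat R_i)$ rounded toward zero to an integer. The \emph{state} of a candidate is $(v,v')=(\sum_iv_i,\sum_i|v_i|)$. Its shift is within $h$ of $v/N$, and its cost lies in $[v'/N,v'/N+h]$. There are $O(k^2N^2)$ states. Adding one coordinate at a time, we find the largest sum of squares for every state in time $O(k\cdot k^2N^2\cdot N/k)=O(N^5)$.

Let $G$ be the best value among states with $|v/N-t|\le2h$ and $v'/N\le e$. There are $O(k^2N)$ such states, so all the queries together take time $O(N^5)$.

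Take a maximizer and move each of its exceptional coordinates toward $\hat R_i$ until it reaches a candidate value. These moves have opposite signs and length at most $h$. The shift thus changes by at most $h$, the cost does not rise, and the resulting state is counted in $G$. Therefore $G\ge F^+-4h$. Conversely, the candidate attaining $G$ has shift within $3h$ of $t$ and cost at most $e+h$. By Lemma~\ref{lem:repair} it is within $7h$ of $X(t,e)$, so $G\le F^++14h$.

\paragraph*{Large strata ($k>N$)}
Let each individual choose a probability distribution on $\{\ell_i,\hat R_i,u_i\}$. Let $\Lambda$ be the largest expected sum of squares, subject to expected shift $t$ and expected cost at most $e$. This is a linear program. Writing each $R_i$ as a mixture of $\hat R_i$ and the bound on the same side shows that $F^+\le\Lambda$. A basic optimal solution has at most $k+2$ positive probabilities, so at most two individuals randomize. Replacing their distributions by their means preserves the shift, does not raise the cost, and loses at most $1/4$ for each. As $h>1$, we get $F^+\le\Lambda\le F^++h$.

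Let $\nu\in\mathbb R$ and $\lambda\ge0$ be the multipliers of the shift and cost constraints, and put $\lambda^\pm=\nu\pm\lambda$. By duality, $\Lambda$ is the minimum over $\lambda^-\le\lambda^+$ of
\begin{equation}
\label{eq:dual}
\lambda^+p-\lambda^-q+\sum_{i=1}^k\ \max_{r\in\{\ell_i,\hat R_i,u_i\}}\bigl[r^2-\lambda^+(r-\hat R_i)_++\lambda^-(\hat R_i-r)_+\bigr].
\end{equation}
We may restrict both multipliers to $[0,2]$. If $\lambda^+\ge2$, then $r=u_i$ never beats $r=\hat R_i$, so lowering $\lambda^+$ to $\max(2,\lambda^-)$ does not increase \eqref{eq:dual}. If $\lambda^+=\lambda^-\ge2$, then $r=\ell_i$ is always best, and \eqref{eq:dual} has slope $t+L_k\ge0$ in the common value, which can therefore be lowered to $2$. The argument at $0$ is symmetric and uses $q\ge0$ and $t\le U_0$.

Round every $\ell_i$, $\hat R_i$, and $u_i$ in \eqref{eq:dual} down to a multiple of $1/N$. Each summand changes by at most $4/N$. Next restrict $\lambda^\pm$ to multiples of $1/N$. Since \eqref{eq:dual} is $k$-Lipschitz in each multiplier, this raises the minimum by at most $2h$. The resulting minimum $G$ lies in $[F^+-4h,F^++7h]$.

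There are $O(N^3)$ rounded triples, and their multiplicities can be counted in time $O(k+N^3)$. The sum in \eqref{eq:dual} does not depend on $(t,e)$, and tabulating it at all $O(N^2)$ pairs of multipliers takes time $O(N^5)$. Each query then takes time $O(N^2)$.
\end{proof}

On a sortable stratum we simply take $\tilde F^+=F^+$.

\subsection{Optimizing across strata}

For an observed stratum $S=\cS_{j,1}$, let $d_S=n_{j,1}\rho_j-\sum_{i\in S}\hat R_i$ be its required shift. For an unobserved stratum, let $d_S=0$. A vector on $S$ is \emph{allowed} if it lies in the box and, when $S$ is observed, has shift $d_S$. Its \emph{spending} is its cost minus $|d_S|$, a number in $[0,|S|]$. Thus $\cP$ consists of the vectors that are allowed on every stratum and whose total spending is at most $B=n\epsilon-\sum_S|d_S|\ge0$.

\begin{definition}[Entries]
Let $h=|S|/N$. An \emph{entry} of $S$ is a pair $\omega=(t,x)$ such that $x\in\{0,h,\ldots,Nh\}$, the pair $(t,|d_S|+x)$ is admissible, and $t$ equals $d_S$ if $S$ is observed or is a multiple of $h$ if not. If $S=\cS_{j,0}$, we write $\mu(\omega)$ for the value of $\mu_j$ determined by the shift $t$. The score $\tilde g_S(\omega;z)$ is given by the formula for $g_S$, with $\sum_{i\in S}R_i^2$ replaced by $F^-(t,|d_S|+x)$ if $\theta\ge0$ and by $\tilde F^+(t,|d_S|+x)$ if $\theta<0$.
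\end{definition}

Each stratum has $O(N^2)$ entries, and the tabulated values of $F^-$ and $\tilde F^+$ do not depend on $\theta$.

\begin{lemma}
\label{lem:entry}
(a) For each entry $\omega=(t,x)$, some allowed vector with shift $t$ and spending at most $x$ satisfies $g_S(\R;z)\ge\tilde g_S(\omega;z)$ for all $z$.

(b) For each allowed vector $\R$, there is an entry $\omega=(t,x)$, with $t$ within $h$ of its shift and $x$ at most its spending, such that $\tilde g_S(\omega;z)\ge g_S(\R;z)-24Kh$ for all $z$.
\end{lemma}

\begin{proof}
For (a), take a vector attaining $F^-$ or $F^+$, according to the sign of $\theta$. For (b), round the spending down to a multiple of $h$. If $S$ is unobserved, also round the shift toward zero to a multiple of $h$. The result is an entry. By Lemma~\ref{lem:repair}, $\R$ is within $3h$ of $X(t,|d_S|+x)$. Moving there loses at most $6Kh$ by (L1), and using $\tilde F^+$ in place of $F^+$ loses at most $18Kh$.
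\end{proof}

For a set $T$ of background strata containing $n_T$ individuals, let $W_T(z,x)$ be the maximum of $\sum_{S\in T}g_S(\R;z)$ over allowed vectors with total spending at most $x$. We write $W$ and $n_{\mathrm{bg}}$ when $T$ is the whole background.

\begin{lemma}
\label{lem:merge}
Given the tables, one can construct in time $O(mN^3)$ a function $\tilde W$, which can be evaluated in constant time, such that
\[
0\le W(z,x)-\tilde W(z,x)\le28Kn_{\mathrm{bg}}/N\qquad(z\in\cZ,\ x\ge0).
\]
\end{lemma}

\begin{proof}
The function $W_T(z,\cdot)$ is non-decreasing, and it is constant beyond $n_T$. It is also $2K$-Lipschitz, by (L1), because spending can be reduced by any amount with a move of the same $L_1$ length. On an observed stratum this is Lemma~\ref{lem:repair} with $t'=t$, and on an unobserved stratum one moves toward $\hat\R$. Finally, for disjoint $T$ and $T'$,
\begin{equation}
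\label{eq:conv}
W_{T\cup T'}(z,x)=\max_{0\le x'\le x}\bigl[W_T(z,x')+W_{T'}(z,x-x')\bigr].
\end{equation}

We store each $\tilde W_T(z,\cdot)$ on a uniform grid in $[0,n_T]$ and evaluate it elsewhere by rounding the argument down to that grid. Say that $T$ has \emph{error} $E$ if $0\le W_T-\tilde W_T\le E$ for all $z\in\cZ$ and all real $x\ge0$. For a single stratum $S$, let $\tilde W_S(z,x)$ be the best score of an entry $(t,x')$ with $x'\le x$. This takes time $O(N^3)$ to tabulate and has error $24K|S|/N$ by Lemma~\ref{lem:entry}.

In round $l=1,2,\ldots$, pair up the current sets, carrying over at most one. Give each union $T\cup T'$ a grid with $l^2N$ steps. At its grid points, apply Eq.~\eqref{eq:conv} to $\tilde W_T$ and $\tilde W_{T'}$, with $x'$ restricted to the grid of $T$.

Suppose $T$ and $T'$ have errors $E$ and $E'$. Rounding an optimal $x'$ down to the grid of $T$ leaves $\tilde W_T(z,x')$ unchanged and does not decrease $W_{T'}(z,x-x')$. The error at the new grid points is therefore at most $E+E'$. Between grid points it is larger by at most $2Kn_{T\cup T'}/(l^2N)$. The unions formed in one round are disjoint, so the final error is at most
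\[
\frac{Kn_{\mathrm{bg}}}N\Bigl(24+2\sum_{l\ge1}l^{-2}\Bigr)\le\frac{28Kn_{\mathrm{bg}}}N.
\]
Round $l$ has at most $4m/2^l$ merges, each taking time $O(N\cdot(l^2N)^2)$. Since $\sum_ll^4/2^l$ converges, the total time is $O(mN^3)$.
\end{proof}

The next lemma thins out the entries of the focal strata.

\begin{lemma}
\label{lem:prune}
Let $\Omega$ be a finite nonempty set of points $(\mu,y)\in[0,1]\times\mathbb R$. In time $O(N|\Omega|)$ one can find $\Omega'\subseteq\Omega$ of size $O(\sqrt N)$ such that
\[
\max_{\Omega'}(y+w\mu)\ge\max_{\Omega}(y+w\mu)-2n/N\qquad\text{for all }|w|\le n.
\]
\end{lemma}

\begin{proof}
For each $z\in\cZ$, choose a maximizer $(\mu_z,y_z)$ of $y+nz\mu$. Adding the optimality inequalities for two values of $z$ shows that $\mu_z$ is non-decreasing. Let $s=\lceil\sqrt N\rceil$ and give $z$ the label $(\lfloor sz\rfloor,\lfloor s\mu_z\rfloor)$. Both components are monotone in $z$, so only $O(s)$ labels occur. Keep one maximizer for each label. If $z'$ is the representative kept for the label of $z$, then optimality at $z'$ gives
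\[
y_{z'}+nz\mu_{z'}\ \ge\ y_z+nz\mu_z-n(z-z')(\mu_z-\mu_{z'})\ \ge\ y_z+nz\mu_z-n/N.
\]
For general $w$, use the $z\in\cZ$ with $0\le w-nz<n/N$. Since $0\le\mu\le1$, this loses at most a further $n/N$.
\end{proof}

Write $\tilde g_1$ and $\tilde g_2$ for the scores of entries of $\cS_{1,0}$ and $\cS_{2,0}$, and set
\[
y_1(\omega)=\tilde g_1(\omega;-\mu(\omega)),\qquad y_2(\omega)=\tilde g_2(\omega;\mu(\omega)).
\]
For $j=1,2$ and each value of $x$, apply Lemma~\ref{lem:prune} to the points $(\mu(\omega),y_j(\omega))$ arising from the entries $\omega=(t,x)$ of $\cS_{j,0}$. This takes time $O(N^3)$ and leaves $O(N^{3/2})$ entries in each focal stratum. Define
\begin{equation}
\label{eq:phitilde}
\tilde\Phi(\theta)=\frac1n\max_{\omega_1,\omega_2}\Bigl[\tilde g_1(\omega_1;z)+\tilde g_2(\omega_2;z)+\tilde W\bigl(\lfloor Nz\rfloor/N,\ B-x_1-x_2\bigr)\Bigr]-\frac1N.
\end{equation}
Here $z=\mu(\omega_2)-\mu(\omega_1)$, and the maximum is over surviving entries $\omega_j=(t_j,x_j)$ with $x_1+x_2\le B$.

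\subsection{Bounding the approximation error}

\begin{lemma}
\label{lem:penalized}
Given the tables, $\tilde\Phi(\theta)$ can be computed in time $O(mN^3)$, and
\[
\tilde\Phi(\theta)\le\Phi(\theta)\le\tilde\Phi(\theta)+36K/N.
\]
\end{lemma}

\begin{proof}
The maximum in Eq.~\eqref{eq:phitilde} is over $O(N^3)$ pairs, so the time bound follows from Lemma~\ref{lem:merge}.

\paragraph*{First inequality}
Take a maximizing pair of entries. Realize them by Lemma~\ref{lem:entry}(a), and fill in the background with a vector attaining $W(\lfloor Nz\rfloor/N,B-x_1-x_2)$. The resulting vector lies in $\cP$ and has $b=z$. By (L2), evaluating the background scores at $z$ lowers their sum by at most $n/N$. Thus $\Phi\ge\tilde\Phi$.

\paragraph*{Second inequality}
Let $\R$ attain $\Phi(\theta)$. For focal entries $\omega_1$ and $\omega_2$, with $z=\mu(\omega_2)-\mu(\omega_1)$, put
\[
J(\omega_1,\omega_2)=\tilde g_1(\omega_1;z)+\tilde g_2(\omega_2;z)+\sum_{S\text{ background}}g_S(\R;z).
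\]
Start with the entries that Lemma~\ref{lem:entry}(b) assigns to $\R$. Each changes its group's mean by at most $1/N$, so $|z-b(\R)|\le2/N$. By (L2) and that lemma,
\[
J\ge n\Phi(\theta)-2n/N-24K(n-n_{\mathrm{bg}})/N.
\]

Now write $\mu_j=\mu(\omega_j)$ for $j=1,2$, and keep the group means of $\R$ for $j\ge3$. The only part of $J$ that involves more than one stratum is $(\mu_2-\mu_1)\sum_jn_{j,1}(\mu_j-\rho_j)$. With $\omega_2$ fixed, $J$ therefore equals $y_1(\omega_1)+w_1\mu_1$ plus a constant. With $\omega_1$ fixed, it equals $y_2(\omega_2)+w_2\mu_2$ plus a constant. The slopes are
\[
w_1=n_{1,1}\mu_2-\sum_{j\ne1}n_{j,1}(\mu_j-\rho_j),\qquad
w_2=-n_{2,1}\mu_1+\sum_{j\ne2}n_{j,1}(\mu_j-\rho_j),
\]
and both are at most $n$ in absolute value. By Lemma~\ref{lem:prune}, we can replace first $\omega_1$ and then $\omega_2$ by surviving entries with the same $x_1$ and $x_2$, losing at most $4n/N$ in all.

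The background of $\R$ spends at most $B-x_1-x_2$. By (L2) and Lemma~\ref{lem:merge}, replacing its score by the $\tilde W$ term in Eq.~\eqref{eq:phitilde} loses at most $n/N+28Kn_{\mathrm{bg}}/N$. The last term of Eq.~\eqref{eq:phitilde} accounts for another $n/N$. The losses total at most $(28K+8)n/N\le36Kn/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A sortable stratum of size $k$ is tabulated in time $O((k+N^2)\log(2k))$. This is $O(k\log(2k)+N^3)$, as one sees by comparing $N$ with $\log(2k)$. Any other stratum takes an additional $O(k+N^5)$. A feasible $\R^0$ is found in time $O(n)$ by moving the coordinates of each observed stratum in a common direction. The loop runs $O(\log N)$ times, at a cost of $O(mN^3)$ each time. This proves the time bounds.

Call $\theta$ \emph{accepted} if $\tilde\Phi(\theta)\ge0$ and \emph{rejected} otherwise. By Lemmas~\ref{lem:basic} and~\ref{lem:penalized}, every accepted value is at most $\theta^*$. Hence $\phi(\R^0)\le\theta^\dagger\le\theta^*$, and so
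\[
0\le\delta^*-\delta^\dagger=\theta^*-\theta^\dagger\le V^{-1/2}.
\]
Let $\zeta=36/(NV)\le36\gamma/V$. If $\zeta>1/2$, then $\gamma>V/72$ and $V^{-1/2}\le72\gamma V^{-3/2}$, so we are done.

Suppose $\zeta\le1/2$. If some $\theta<\theta^*$ is rejected, the same two lemmas give
\[
\theta^*-\theta\le\zeta(1+|\theta|)\le\zeta(1+|\theta^*|)+\tfrac12(\theta^*-\theta).
\]
Every rejected value is therefore at least $\theta^*-2\zeta(1+|\theta^*|)$. Because $V\le1/4$, we have $N\ge72/V\ge288$ and $|\theta^*|\le1/(4V)\le N/288$, so the initial value of $\theta_+$ obeys the same bound. At termination, then,
\[
\theta_-\ \ge\ \theta_+-1/N\ \ge\ \theta^*-3\zeta(1+|\theta^*|)\ >\ -N.
\]
In particular $\theta_-$ was accepted, and $\theta^*-\theta^\dagger\le108\gamma(1+|\theta^*|)/V$. Both error bounds follow, since $1+|\theta^*|\le V^{-1/2}$ and $|\theta^*|\le1+|\delta^*|$.
\end{proof}

\section{Relative Error}
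\label{app:relative}

We use two published results. First, a rational convex quadratic program with a finite optimum can be solved exactly in polynomial time \citep{kozlov}. Second, let $\mathbf M$ be an integer matrix with $d$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $\mathbf Mx\le c$ and the system $\mathbf Mx'\le c'$ is feasible, then the latter has a solution with
\begin{equation}
\label{eq:cook}
\|x-x'\|_\infty\le d\,\Delta\,\|c-c'\|_\infty.
\end{equation}
This is the sensitivity theorem for linear programs of \citet{cook}, with zero objective.

To describe $\cP$ by polynomially many linear constraints, we substitute
\begin{equation}
\label{eq:lift}
R_i=\hat R_i+n_{C_i}(p_i-q_i),\qquad 0\le p_i\le\frac{u_i-\hat R_i}{n_{C_i}},\qquad 0\le q_i\le\frac{\hat R_i-\ell_i}{n_{C_i}},
\end{equation}
and write the budget constraint as $\sum_in_{C_i}(p_i+q_i)\le n\epsilon$. Below, ``poly'' denotes a polynomial in the input length.

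\subsection{Non-negative adjustments}

\begin{lemma}
\label{lem:outer}
The sign of $\theta^*$ can be found in polynomial time. If $\theta^*\ge0$, the guarantee of Theorem~\ref{thm:relative} can be met in time polynomial in the input length and $\log(1/\gamma)$.
\end{lemma}

\begin{proof}
We homogenize as in \citet{charnes}. For $s=\pm1$, let
\[
\cP_s=\{\mathbf y:\ b(\mathbf y)=s,\ \mathbf y\in z\cP\text{ for some }z\ge0\}.
\]
Multiplying the constants in the description of $\cP$ by $z$ describes $\cP_s$ by polynomially many linear constraints. The value $z=0$ would force $\mathbf y=0$, so $\cP_s$ consists of the vectors $\mathbf y=\R/|b(\R)|$ with $\R\in\cP$ and $s\,b(\R)>0$. For such a vector,
\[
s\,a(\mathbf y)-\theta Q(\mathbf y)=\frac{a(\R)b(\R)-\theta Q(\R)}{b(\R)^2}.
\]
Thus, for $\theta\ge0$, we have $\theta^*>\theta$ exactly when the left side is positive somewhere on $\cP_1$ or $\cP_{-1}$. For $\theta=0$ this is decided by linear programming. For $\theta>0$ the left side is concave, and it is bounded above by Eq.~\eqref{eq:cs}, so convex quadratic programming applies. A positive answer comes with a vector $\R=\mathbf y/z$ satisfying $\phi(\R)>\theta$.

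If the test succeeds at $\theta=0$, it returns $\R^0$ with $\phi(\R^0)\ge2^{-\mathrm{poly}}$. Also $\theta^*\le1/V\le2^{\mathrm{poly}}$, since $V$ is the positive optimum of a convex quadratic program. Bisecting $[\phi(\R^0),1/V]$ down to width $\gamma\phi(\R^0)$ takes $\mathrm{poly}+O(\log(1/\gamma))$ tests, and the last vector returned meets the guarantee.

If the test fails at $\theta=0$, linear programming decides whether $a$ or $b$ vanishes somewhere on $\cP$. If so, that point is optimal and $\theta^*=0$. If not, $\theta^*<0$.
\end{proof}

\subsection{Negative adjustments}

Now suppose $\theta^*<0$. Then $a$ and $b$ have constant and opposite signs on $\cP$. The functions $|a|$ and $|b|$ are linear there, with values in $[2^{-\mathrm{poly}},1]$, and the task is to minimize $\psi=|a||b|/Q=-\phi$.

\begin{lemma}
\label{lem:vertex}
On any nonempty polytope contained in $\cP$, the function $\psi$ is minimized at a vertex. If $m$ is fixed and the constraints are sortable on each stratum, an exact minimizer over $\cP$ can be found in polynomial time.
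\end{lemma}

\begin{proof}
For $c\ge0$, the function $\sqrt{|a||b|}-\sqrt{cQ}$ is concave on $\cP$, so the set $\{\psi\ge c\}$ is convex. Taking $c$ to be the least value at a vertex proves the first claim.

Given a minimizer, replace its restriction to each stratum by the vector of Lemma~\ref{lem:max}, with $(t,e)$ equal to its current shift and cost. This preserves feasibility, $a$, and $b$, and it does not decrease $Q$. Some minimizer therefore has that form on every stratum. There are at most $(n+2)^{4m}$ choices of the indices $i_0$ and $i_1$ across strata. Each choice fixes all but at most $4m$ coordinates. It thereby cuts out of $\cP$ a polytope whose dimension and number of constraints are bounded in terms of $m$. We evaluate $\psi$ at all vertices of all these polytopes.
\end{proof}

\begin{lemma}
\label{lem:variance}
Let $\bar a$, $\bar b$, and $0<\xi<1$ be rational, and suppose $\cP'=\cP\cap\{|a|\le\bar a,\ |b|\le\bar b\}$ is nonempty. Let $Q^*=\max_{\cP'}Q$. One can find $\R\in\cP'$ with $Q(\R)\ge(1-\xi)^2Q^*$ in time polynomial in $1/\xi$ and the length of the data.
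\end{lemma}

\begin{proof}
Apart from the box, $\cP'$ is defined by the $m$ stratum sums and three global constraints: the budget, $n|a|\le n\bar a$, and $|b|\le\bar b$. Each of these \emph{side constraints} fixes or bounds a sum $\sum_if_i(R_i)$ of $1$-Lipschitz functions.

\paragraph*{Restoring feasibility}
Make the substitution in Eq.~\eqref{eq:lift} and divide the $j$-th stratum sum by $n_j$. The three global rows then have integer entries of absolute value at most $n$. The remaining rows form a totally unimodular matrix, because each variable occurs in at most one stratum sum, with coefficient $\pm1$. Expanding along the global rows bounds every subdeterminant by $(2n\cdot n)^3=8n^6$. There are $2n$ variables, and passing back to $\R$ multiplies distances by at most $2n$. Set $H=32n^8$. By Eq.~\eqref{eq:cook}, a vector in the box that violates each side constraint by at most $v$ is within $L_\infty$ distance $Hv$ of $\cP'$.

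\paragraph*{Choosing a scale}
By linear programming, find some $\R^0\in\cP'$ and the $L_\infty$ diameter $w$ of $\cP'$. We may assume $w>0$. Some difference $\mathbf D$ of two points of $\cP'$ has $D_i=w$ for some $i$. Since $\mathbf D$ sums to zero on the observed stratum of group $C_i$, that group also contains an index $i'$ with $D_{i'}\le0$. Hence $Q(\mathbf D)\ge w^2/(2n)$. As $\sqrt Q$ is a seminorm,
\[
\sqrt{Q^*}\ge w/\sqrt{8n}\ge w/(3n).
\]
Set $M=\lceil3n(1+3nH)/\xi\rceil$ and $h=w/M$.

\paragraph*{Searching a grid}
Consider the vectors $\R^0+h\mathbf v$ in the box with $\mathbf v\in\{-M,\ldots,M\}^n$. In each side constraint, round every $f_i(R_i)-f_i(R^0_i)$ down to a multiple of $h$. Call a grid vector \emph{acceptable} if it violates each rounded constraint by at most $2nh$. An acceptable vector violates the true constraints by at most $3nh$. Rounding a maximizer of $Q$ on $\cP'$ toward $\R^0$ moves each coordinate by at most $h$ and gives an acceptable vector.

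Dynamic programming finds an acceptable vector with the largest $Q$. Process the individuals group by group, accumulating $\sum_iR_i^2$. The state records the three rounded global sums, in units of $h$, and the sums of $v_i$ over the current group and over its observed stratum. These are five integers in $[-nM,nM]$. At the end of group $j$, check its stratum sum and subtract $n_j\mu_j^2$, which the state determines.

Finally, use linear programming to move to a nearest point $\R\in\cP'$ in the $L_\infty$ norm. Since $\sqrt{Q(\cdot)}\le\|\cdot\|_\infty$,
\[
\sqrt{Q(\R)}\ge\sqrt{Q^*}-h-3nHh\ge(1-\xi)\sqrt{Q^*}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relative}]
Lemmas~\ref{lem:outer} and~\ref{lem:vertex} give cases (i) and (ii). It remains to treat $\theta^*<0$ in general, for which we use a geometric grid as in \citet{goyal}. Let $\xi=1/\lceil8/\gamma\rceil$. Let $\bar a$ and $\bar b$ range over the non-negative powers of $(1+\xi)^{-1}$ that are at least $\min_{\cP}|a|$ and $\min_{\cP}|b|$, respectively. The number of pairs, and their lengths, are polynomial in the input length and $1/\gamma$. Apply Lemma~\ref{lem:variance} to each pair for which $\cP'$ is nonempty, and keep the best vector.

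Let $\R^*$ be optimal. For one of the pairs, $\R^*\in\cP'$, $\bar a\le(1+\xi)|a(\R^*)|$, and $\bar b\le(1+\xi)|b(\R^*)|$. The vector found for that pair satisfies
\[
\psi(\R)\le\Bigl(\frac{1+\xi}{1-\xi}\Bigr)^2\psi(\R^*)\le(1+\gamma)\,\psi(\R^*).\qedhere
\]
\end{proof}

\section{Hardness}
\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from \textsc{Partition}, which asks whether positive rationals $w_1,\ldots,w_k$ can be split into two sets with equal sums, and which is NP-complete \citep{karp}. Scale the weights so that $\sum_jw_j=1/100$. In both constructions, each $\rho_j$ is the average estimate on the observed stratum, so that $\hat\R\in\cP$.

\paragraph*{Two groups}
Group 1 has one member in each stratum, and group 2 has one unobserved member. These three individuals have $\ell_i=\hat R_i=u_i=0$. Group 2 also has $k$ observed members, with $\hat R_i=1/2$ and bounds $1/2\pm w_i$. Take $\epsilon=1$.

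On $\cP$, $a$ is a negative constant and $b$ is a positive constant, while
\[
nQ=\frac{k}{4(k+1)}+\sum_{i\in\cS_{2,1}}(R_i-1/2)^2.
\]
Thus $V>0$, and $\phi$ is a strictly increasing function of the last sum. That sum is at most $\sum_iw_i^2$, with equality exactly when each $R_i-1/2$ equals $\pm w_i$. These deviations must sum to zero, so equality is feasible if and only if a partition exists.

\paragraph*{Unit intervals}
Let $M=10^4k$ and $n\epsilon=1/100$. Groups 1 and 2 have $M$ members in each stratum. The estimates are $0$ on $\cS_{1,0}$, $0.01$ on $\cS_{1,1}$, $0.5$ on $\cS_{2,0}$, and $0.51$ on $\cS_{2,1}$. For each weight $w_j$, add a group with two observed members, whose estimates are $w_j$ and $1/2$, and one unobserved member, whose estimate is their average. Then
\[
n\,a(\hat\R)=-100k,\qquad b(\hat\R)=\tfrac12,\qquad q_0:=nQ(\hat\R)\le k+k/8.
\]
Put $q_1=q_0+1/200\le2k$.

In a feasible vector, the observed pair for $w_j$ takes the values $w_j-z_j$ and $1/2+z_j$ for some $z_j\le w_j$. Let $s$ be the total absolute deviation of everyone outside these pairs, so that $s+2\sum_j|z_j|\le1/100$. We bound $nQ$ from above by taking squares about the group means of $\hat\R$. The pair for $w_j$ adds
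\[
z_j-2z_j(w_j-z_j)\le|z_j|
\]
to $q_0$. Equality holds exactly when $z_j\in\{0,w_j\}$, as the left side is negative when $z_j<0$. Every other estimate is within $1/200$ of its group mean, so the other individuals add at most $s/100+s^2\le s/50$. Therefore
\[
nQ\le q_0+\Bigl(\frac1{200}-\frac s2\Bigr)+\frac s{50}=q_1-0.48s\le q_1(1-0.24s/k).
\]
Moving the pairs affects neither $a$ nor $b$, so $-na\ge100k-s$ and $b\ge1/2-s/(2M)$. In particular $ab<0$ on $\cP$, and $V>0$ by Eq.~\eqref{eq:cs}. Combining these bounds,
\[
-\phi\ \ge\ \frac{50k}{q_1}\cdot\frac{1-0.02s/k}{1-0.24s/k}\ \ge\ \frac{50k}{q_1}.
\]
We have $-\phi=50k/q_1$ exactly when $s=0$ and $nQ=q_1$. When $s=0$ the group means are unchanged, so $nQ=q_1$ exactly when every $z_j\in\{0,w_j\}$ and $\sum_jz_j=1/200$. Thus $\theta^*\ge-50k/q_1$ if and only if a partition exists.

\paragraph*{Logarithmic dependence on accuracy}
In both constructions $\theta^*<0$. By Lemma~\ref{lem:vertex}, $\theta^*$ is attained at a vertex of $\cP$, so it is a rational number of polynomial length. It therefore either equals the threshold or falls short of it by at least $2^{-\mathrm{poly}}$. The guarantee of Theorem~\ref{thm:relative}, for a suitable $\gamma=2^{-\mathrm{poly}}$, distinguishes these cases. Meeting it in time polynomial in the input length and $\log(1/\gamma)$ would thus decide \textsc{Partition} in polynomial time.
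\end{proof}

\begin{thebibliography}{15}

\bibitem[Aubin and Ekeland(1976)]{aubin}
J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Mathematics of Operations Research}, 1(3):225--245, 1976.

\bibitem[\v{C}ern\'y and Hlad\'ik(2014)]{cerny}
M. \v{C}ern\'y and M. Hlad\'ik. The complexity of computation and approximation of the $t$-ratio over one-dimensional interval data. \emph{Computational Statistics \& Data Analysis}, 80:26--43, 2014.

\bibitem[Chan(2018)]{chan}
T. M. Chan. Approximation schemes for 0-1 knapsack. In \emph{Symposium on Simplicity in Algorithms}, 2018.

\bibitem[Charnes and Cooper(1962)]{charnes}
A. Charnes and W. W. Cooper. Programming with linear fractional functionals. \emph{Naval Research Logistics Quarterly}, 9:181--186, 1962.

\bibitem[Cook et~al.(1986)]{cook}
W. Cook, A. M. H. Gerards, A. Schrijver, and \'E. Tardos. Sensitivity theorems in integer linear programming. \emph{Mathematical Programming}, 34:251--264, 1986.

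\bibitem[Dinkelbach(1967)]{dinkelbach}
W. Dinkelbach. On nonlinear fractional programming. \emph{Management Science}, 13(7):492--498, 1967.

\bibitem[Dudley(1974)]{dudley}
R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10:227--236, 1974.

\bibitem[Ferson et~al.(2002)]{ferson}
S. Ferson, L. Ginzburg, V. Kreinovich, L. Longpr\'e, and M. Aviles. Computing variance for interval data is NP-hard. \emph{ACM SIGACT News}, 33(2):108--118, 2002.

\bibitem[Goyal and Ravi(2013)]{goyal}
V. Goyal and R. Ravi. An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. \emph{Operations Research Letters}, 41(2):191--196, 2013.

\bibitem[Ibarra and Kim(1975)]{ibarra}
O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM}, 22(4):463--468, 1975.

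\bibitem[Jung et~al.(2018)]{jung}
J. Jung, S. Corbett-Davies, J. D. Gaebler, R. Shroff, and S. Goel. Mitigating included- and omitted-variable bias in estimates of disparate impact. arXiv:1809.05651, first posted 2018. References are to the revised version bearing this title.

\bibitem[Karp(1972)]{karp}
R. M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem[Kozlov et~al.(1980)]{kozlov}
M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20(5):223--228, 1980.

\bibitem[Meza(2026)]{meza}
I. Meza. Partial identification under imperfect measurement: A distributionally robust approach. arXiv:2610.04146, 2026.

\bibitem[Vavasis(1992)]{vavasis}
S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Mathematical Programming}, 57:279--311, 1992.

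\end{thebibliography}
\end{document}
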